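\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Rad}{\widehat{\mathfrak R}}
\newcommand{\sh}{\mathfrak s}
\newcommand{\eps}{\varepsilon}
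\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\vc}{\operatorname{VCdim}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Norm}[1]{\Bigl\lVert #1\Bigr\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\setlist{itemsep=1.5pt,topsep=2pt}
\allowdisplaybreaks

\title{Brownian Heads at Every Width:\\ Ball Traces Characterize the Cost of Same-Sample Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a representation and a kernel head are fitted on one sample, the relevant hypothesis class is a union of RKHS balls. For Brownian heads, Mohammadigohari and M\"ucke bound its Rademacher complexity through an envelope and a system of hard threshold traces. Specially constructed families attain their bound, but for the L\'evy--Brownian head it can be vacuous even for a single representation. We give a bound that has a converse for every family. It depends on one number $D$, which measures how many hidden states Euclidean balls can shatter with a margin. For heads of norm at most $B$, the complexity is at most $B\sqrt{D/n}$ times a power of $\log n$. It is at least $B\sqrt{D/n}/56$ on some resample of the same inputs. Neither inequality depends on the representation dimension. The same quantity determines the minimax excess risk up to logarithms. For Frobenius-bounded ReLU networks of fixed depth and arbitrary width, it gives the rate $n^{-1/4}$ up to logarithms, and this exponent is optimal. For both Brownian heads we also prove a mass-weighted trace bound that implies the earlier theorem on every sample and is sharp within $\sqrt2$ for every trace system.
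\end{abstract}

\section{Introduction and Related Work}

Many predictors are compositions $f=h\circ z$ of a representation $z\colon\cX\to\R^m$ and a head $h$. Suppose that $h$ ranges over a ball of a reproducing kernel Hilbert space (RKHS). If $z$ is fixed, the trace of one Gram matrix determines the Rademacher complexity up to a constant. If the training sample also chooses $z$ from a family $\cZ$, one has to control a supremum of quadratic forms in the Rademacher signs. We ask which property of $\cZ$ determines the size of that supremum.

\citet{MM2026} study this problem for the additive ($q=1$) and L\'evy--Brownian ($q=2$) kernels. Their main result, Theorem~3.2, bounds the complexity of the class $\cF^{(q)}_{\cZ,B}$ of radius-$B$ heads on $\cZ$ by
\begin{equation}
 \Rad_S(\cF^{(1)}_{\cZ,B})\lesssim B\sqrt{A_1}\,\rho_1,
 \qquad
 \Rad_S(\cF^{(2)}_{\cZ,B})\lesssim B\sqrt{W_2}\,\rho_2 .
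 \label{eq:old}
\end{equation}
Here $A_1$ and $W_2$ are envelopes of the hidden states. The factors $\rho_1$ and $\rho_2$ are Rademacher averages of the subsets of the sample cut out by coordinate thresholds and by half-spaces, respectively. Their lower bounds show that \emph{some} scalar family attains \eqref{eq:old}. For a \emph{given} family the bound can be far from the truth. It counts traces realized with arbitrarily small margin, which a head of bounded norm cannot use. For $q=2$ it also charges for all half-spaces of $\R^m$, even when nothing is selected.

We replace half-spaces by balls and take the margin into account. If $\cZ$ lets balls of radius at most $r$ shatter $v$ sample points with margin $\delta$, we assign that configuration the value $\delta^2v/r$. The largest value is the \emph{ball capacity} $D$. It involves only Euclidean distances in representation space, yet it determines the complexity of the whole L\'evy--Brownian class in every dimension.

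\paragraph{Contributions.}
\begin{itemize}
\item For both heads, we weight each trace by the activation mass available to it. The resulting bound implies \eqref{eq:old} and is sharp within $\sqrt2$ for every trace system; see Theorem~\ref{thm:mass}.
\item Our main result is that, for every family and every width, the L\'evy--Brownian complexity on the worst resample of $S$ equals $B\sqrt{D/n}$ up to logarithms; see Theorem~\ref{thm:main}.
\item The same expression gives the minimax excess risk of every family, up to logarithms; see Corollary~\ref{cor:minimax}. \citet{MM2026} list the absence of minimax lower bounds, and of lower bounds that respect all architectural constraints, among their limitations.
\item We bound the capacity of a final layer of any width in terms of a single unit, and obtain the optimal exponent $1/4$ for Frobenius-bounded ReLU networks; see Proposition~\ref{prop:layer} and Corollary~\ref{cor:relu}. The L\'evy--Brownian bound in \eqref{eq:old} need not tend to zero for these classes.
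\end{itemize}

\paragraph{Related work.}
\textbf{Brownian kernels.}
The setting and the threshold identities used in Theorem~\ref{thm:mass} are those of \citet{MM2026}. A scalar form of their threshold argument appears in \citet{VBKL2026}. For recursive Brownian kernels, \citet{Cov2026} gives upper bounds through a common dominating covariance, with converses under additional hypotheses. \citet{FollainBach2025} learn one-dimensional linear projections and obtain a dimension-free rate $n^{-1/6}$. These works do not give matching bounds for an arbitrary vector-valued family.

\noindent\textbf{Learned kernels and chain rules.}
General kernel-learning bounds use the number of base kernels, or the entropy or pseudodimension of the kernels as functions of pairs of inputs \citep{SB2006,Cortes2010,YC2010}. The chain rule of \citet{Maurer2014} and the uniform two-sample inequalities of \citet{NH2024} assume Lipschitz outer maps and use the Gaussian complexity of the vector-valued family. That complexity can grow with $m$, and Brownian feature maps are only $1/2$-H\"older. Width-free network bounds such as those of \citet{GRS2018} and \citet{Shamir2026} concern linear readouts. We use the former as an input.

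\noindent\textbf{Borrowed techniques.}
Ball shattering is fat-shattering \citep{KS1994,Alon1997} applied to distance functions. The passage from Rademacher averages to sup-norm covers and back follows \citet{SST2010}. The Gaussian scale mixture is due to \citet{Schoenberg1938}, and the clustering step is the ball-growing procedure of \citet{AP1990} and \citet{LS1993}. The new steps are the two dimension-free estimates for Gaussian features, Lemmas~\ref{lem:local} and~\ref{lem:global}.

\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\Lambda=\log_2(2n)$. Unmarked norms are Euclidean or Hilbert norms. The signs $\eps_i$ are independent and uniform, $\eps(T)=\sum_{i\in T}\eps_i$, and $G\sim\cN(0,I_m)$. The letter $C$ and the symbols $\lesssim$, $\gtrsim$, $\asymp$ refer to universal constants.

\section{Brownian Geometry and the Threshold-Trace Baseline}

We begin with the setting and with the best bound that hard traces can give.

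Let $\Phi_q$ be the canonical feature map of the kernel
\[
 K_q(u,v)=\tfrac12\bigl(\norm u_q+\norm v_q-\norm{u-v}_q\bigr),\qquad u,v\in\R^m,\quad q\in\{1,2\}.
\]
Fix $B>0$, a sample $S=(x_i)_{i=1}^n$, and a nonempty family $\cZ$ of maps $\cX\to\R^m$. The family may depend on $S$ but not on the signs. Write $z_i=z(x_i)$, with coordinates $z_i^{(j)}$, and assume that
\[
 R:=\sup_{z\in\cZ}\max_{i\in[n]}\norm{z_i}\in(0,\infty).
\]
The class $\cF^{(q)}_{\cZ,B}$ consists of the functions $x\mapsto\inner{a}{\Phi_q(z(x))}$ with $\norm a\le B$ and $z\in\cZ$. By duality,
\begin{equation}
 \Rad_S(\cF^{(q)}_{\cZ,B})
 :=\frac1n\E\sup_{f\in\cF^{(q)}_{\cZ,B}}\sum_i\eps_if(x_i)
 =\frac Bn\E\sup_{z\in\cZ}\Norm{\sum_i\eps_i\Phi_q(z_i)}.
 \label{eq:dual}
\end{equation}

The trace system $\cT_1$ consists of the sets $\{i:z_i^{(j)}\ge t\}$, and $\cT_2$ of the sets $\{i:\inner g{z_i}\ge t\}$, where $z\in\cZ$, $j\in[m]$, $g\in\R^m$ and $t>0$. As in \citet{MM2026}, statements involving $\cT_1$ assume nonnegative states. The quantities in \eqref{eq:old}, together with the activation mass $M_q$, are
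\begin{align*}
 \rho_q&=\frac1n\E\max_{T\in\cT_q}|\eps(T)|,&
 M_q&=\sup_z\frac1n\sum_i\norm{z_i}_q,\\
 A_1&=\sup_z\sum_j\max_iz_i^{(j)},&
 W_2&=\sqrt{\pi/2}\;\E\sup_{z,i}|\inner G{z_i}|.
\end{align*}
We move the supremum over $z$ outside the Gaussian expectation and use
\[
 A_2:=\sqrt{2\pi}\,\sup_z\E\max_i\inner G{z_i}_+\le\min\{2W_2,\;CR\sqrt\Lambda\}.
\]
For $A,M>0$ and a system $\cT\subseteq2^{[n]}$ with a nonempty member, put
\[
 \Psi(\cT;A,M)=\frac1n\E\max_{\varnothing\ne T\in\cT}\sqrt{\min\{A,\,nM/|T|\}}\;|\eps(T)|.
\]

\begin{theorem}[Mass-weighted threshold control]\label{thm:mass}
For $q\in\{1,2\}$,
\begin{equation}
 \Rad_S(\cF^{(q)}_{\cZ,B})\le\sqrt2\,B\,\Psi(\cT_q;A_q,M_q)
 \le B\min\Bigl\{\sqrt{2A_q}\,\rho_q,\;2\sqrt{M_q\log(2|\cT_q|)/n}\Bigr\}.
 \label{eq:mass}
\end{equation}
If $\vc(\cT_2)\le V$, then also
\begin{equation}
 \Rad_S(\cF^{(2)}_{\cZ,B})\lesssim B\sqrt{RV/n}.
 \label{eq:vc}
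\end{equation}
Conversely, let the inputs be distinct, let $A,M>0$, and let $\cT$ contain $\varnothing$ and a nonempty set. Some nonnegative scalar family has $\cT_q=\cT$, $A_q\le A$, $M_q\le M$, and complexity exactly $B\Psi(\cT;A,M)$.
\end{theorem}

The proof is in Appendix~\ref{pf:mass}. The first branch of \eqref{eq:mass} contains \eqref{eq:old}. The second needs no envelope. Together with Sauer's lemma, it replaces the factor $\sqrt{\min\{m,n\}}$ in Corollary~3.4 of \citet{MM2026} by $\sqrt\Lambda$. Inequality \eqref{eq:vc} removes the factor $m^{1/4}$ from that corollary. By the converse, any gain of more than a constant factor over $\Psi$ requires information beyond $\cT_q$, $A_q$ and $M_q$.

\section{Same-Sample Selection from an Arbitrary Family}

\paragraph{Why hard traces are insufficient.}
Let $\cZ$ consist of one representation with orthonormal states $z_i=e_i$. Half-spaces realize every subset of the sample, so $\rho_2\ge1/2$, while $W_2\ge1$. The second bound in \eqref{eq:old} is therefore at least of order $B$. Jensen's inequality in \eqref{eq:dual} shows that the complexity is at most $B/\sqrt n$.

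\paragraph{From half-spaces to balls with a margin.}
Let $0<\delta\le r$. A set $I\subseteq[n]$ is \emph{$(r,\delta)$-shattered} if there are radii $t_i\in[0,r-\delta]$, $i\in I$, with the following property. For every $T\subseteq I$, some $z\in\cZ$ and some center $c\in\R^m$ satisfy
\begin{equation}
 \norm{z_i-c}\le t_i\quad(i\in T),\qquad
 \norm{z_i-c}\ge t_i+\delta\quad(i\in I\setminus T).
 \label{eq:shatter}
\end{equation}
Let $v_S(r,\delta)$ be the largest size of such a set. The \emph{ball capacity} is
\begin{equation}
 D=D_S(\cZ):=\sup_{0<\delta\le r\le2R}\frac{\delta^2}{r}\,v_S(r,\delta).
 \label{eq:D}
\end{equation}
Every singleton is $(r,r)$-shattered, so $2R\le D\le2Rn$. On a sample where all states vanish we set $D=0$.

\paragraph{From Gaussian features to ball capacity.}
Let $\phi_\sigma$ be a feature map of the kernel $\exp(-\norm{u-v}^2/(2\sigma^2))$. The identity $\int_0^\infty(1-e^{-t^2/(2\sigma^2)})\dd\sigma=\sqrt{\pi/2}\,|t|$ gives
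\begin{equation}
 \Norm{\sum_i\eps_i\Phi_2(z_i)}^2
 =\frac1{\sqrt{2\pi}}\int_0^\infty\Norm{\sum_i\eps_i\bigl(\phi_\sigma(z_i)-\phi_\sigma(0)\bigr)}^2\dd\sigma .
 \label{eq:mixture}
\end{equation}
We bound the integrand first for states inside one ball and then for the full sample.

\begin{lemma}[Gaussian features inside one ball]\label{lem:local}
Let $\sigma>0$, $0<\varrho\le R$ and $\varnothing\ne I\subseteq[n]$. Then
\[
 \E\sup_{(z,c)}\Norm{\sum_{i\in I}\eps_i\bigl(\phi_\sigma(z_i)-\phi_\sigma(c)\bigr)}^2
 \lesssim\Lambda^9\Bigl(1+\frac\varrho\sigma\Bigr)^4\frac{\varrho D}{\sigma^2}\,|I|.
\]
The supremum is over all $z\in\cZ$ and $c\in\R^m$ with $\max_{i\in I}\norm{z_i-c}\le\varrho$. It is zero if there is no such pair.
\end{lemma}

The dimension disappears through a cancellation. We group the principal directions of the selected states into dyadic blocks. A Fourier feature of the first $2^s$ directions costs a factor $2^{s/2}$. It is multiplied by a linear function of the $s$th block, whose empirical norm carries a factor $2^{-s/2}$.

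\begin{lemma}[Gaussian features at a small bandwidth]\label{lem:global}
For $0<\sigma\le\sigma_0:=R/(10\Lambda^{3/2})$,
\[
 \E\sup_{z\in\cZ}\Norm{\sum_{i=1}^n\eps_i\phi_\sigma(z_i)}^2\lesssim\Lambda^{19}\,\frac{nD}\sigma .
\]
\end{lemma}

Here the states are divided into clusters, and the difficulty is that the clusters depend on $z$. States with about $2^k$ close neighbors can be covered by about $n2^{-k}$ balls, and their Gram matrix has norm at most about $2^k$. Choosing the clusters costs the product of these numbers times the entropy of one ball, and this does not depend on $k$. The lemmas are proved in Appendices~\ref{pf:local} and~\ref{pf:global}.

A \emph{resample} of $S$ is a sequence of $n$ of its inputs, with repetitions allowed. Write $\Rad^*_S$ for the maximum of $\Rad_{S'}$ over all resamples $S'$. In particular, $\Rad_S\le\Rad_S^*$.

\begin{theorem}[Ball-capacity characterization under same-sample selection]\label{thm:main}
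There is a universal constant $C$ such that, for every dimension $m$, every sample $S$ and every family $\cZ$,
\begin{equation}
 \frac B{56}\sqrt{\frac{D_S(\cZ)}n}
 \;\le\;\Rad^*_S(\cF^{(2)}_{\cZ,B})
 \;\le\;C\Lambda^{10}B\sqrt{\frac{D_S(\cZ)}n}.
 \label{eq:main}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{pf:main}. The lower bound uses only heads that are a single radial bump. Thus, up to logarithms, the full RKHS ball has no more worst-case capacity than one bump, whichever family lies beneath it.

The lower bound also compares \eqref{eq:main} with other estimates: any valid upper bound, maximized over resamples, is at least $B\sqrt{D/n}/56$. For one fixed representation this gives $D\asymp R$, so $D/R$ measures the cost of selection. Applied to \eqref{eq:vc}, it gives
\begin{equation}
 D\lesssim R\,\vc(\cT_2)\le W_2\,\vc(\cT_2),
 \label{eq:DV}
\end{equation}
because resampling increases neither $R$ nor the VC dimension.

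\paragraph{Sharpness for learning.}
Now let $\cZ$ be a countable, sample-independent family of measurable maps with $R_\infty:=\sup_{z,x}\norm{z(x)}\in(0,\infty)$. Put $D_n=\sup_{S\in\cX^n}D_S(\cZ)$. For a given loss, let $\mathfrak M_n$ be the minimax expected excess risk relative to $\cF^{(2)}_{\cZ,B}$. The infimum is over all estimators based on $n$ independent observations, and the supremum is over all distributions. The \emph{ramp loss} has labels $(s,\gamma,y)\in\R\times[0,B\sqrt{R_\infty}]\times\{\pm1\}$. It charges a prediction $p$ the amount $\gamma-y[p-s]_\gamma$, where $[\cdot]_\gamma$ clips to $[-\gamma,\gamma]$. This loss is bounded and $1$-Lipschitz in $p$.

\begin{corollary}[Minimax excess risk of every family]\label{cor:minimax}
For every bounded loss that is $1$-Lipschitz in the prediction, $\mathfrak M_n\lesssim\Lambda^{10}B\sqrt{D_n/n}$. For the ramp loss, $\mathfrak M_n\gtrsim\Lambda^{-2}B\sqrt{D_n/n}$.
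\end{corollary}

The proof is in Appendix~\ref{pf:minimax}.

\paragraph{From one unit to an architecture.}
For a nonempty bounded set $\cA\subseteq\R^I$, where $\varnothing\ne I\subseteq[n]$, define
\begin{equation}
 \omega(\cA)=\max_{\varnothing\ne J\subseteq I}\frac1{\sqrt{|J|}}\E\sup_{f\in\cA}\Bigl|\sum_{i\in J}\eps_if_i\Bigr|.
 \label{eq:omega}
\end{equation}
Let $\cG$ be a family of scalar units that is bounded and not identically zero on $S$. We identify it with its sample values. A final layer of width $m$ built from $\cG$ is a member of
\[
 \cZ_q(\cG)=\bigl\{(a_1g_1,\dots,a_mg_m):g_j\in\cG,\ a\in\R_+^m,\ \norm a_q\le1\bigr\}.
\]

\begin{proposition}[Final layers of arbitrary width]\label{prop:layer}
For every $m$, the following statements hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item On every sample, $\Rad_S(\cF^{(1)}_{\cZ_1(\cG),B})=\Rad_S(\cF^{(2)}_{\cG,B})$. Hence both inequalities in \eqref{eq:main} hold for the additive head on $\cZ_1(\cG)$, with capacity $D_S(\cG)$.
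\item $D_S(\cZ_2(\cG))\lesssim\Lambda^{5/2}\sqrt n\,\omega(\cG)$. Hence $\Rad^*_S(\cF^{(2)}_{\cZ_2(\cG),B})\lesssim\Lambda^{12}B\sqrt{\omega(\cG)}\,n^{-1/4}$.
\end{enumerate}
\end{proposition}

Part~(i) gives an upper bound for every nonnegative additive family. Indeed, on $S$ such a family lies in $\cZ_1(\cG)$, where $\cG$ consists of its nonzero coordinates rescaled to have maximum $A_1$. By \eqref{eq:DV}, $D_S(\cG)\lesssim A_1\vc(\cT_1)$.

\begin{corollary}[Frobenius-bounded ReLU representations]\label{cor:relu}
Fix $L\ge1$ and any layer widths. Let $\cZ$ consist of all maps $x\mapsto\relu(W^{(L)}\cdots\relu(W^{(1)}x))$ with $\norm{W^{(l)}}_{\mathrm F}\le\beta_l$, where $\beta_l>0$. Assume $\norm{x_i}\le R_0$ and put $R_{\mathrm F}=R_0\prod_l\beta_l$. Then
\[
 \Rad^*_S(\cF^{(2)}_{\cZ,B})\lesssim\Lambda^{12}B\sqrt{R_{\mathrm F}}\,(L/n)^{1/4}.
\]
If the input dimension is at least $n$ and $x_i=R_0e_i$, then $\Rad_S(\cF^{(2)}_{\cZ,B})\ge\frac12B\sqrt{R_{\mathrm F}}\,n^{-1/4}$.
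\end{corollary}

These two results are proved in Appendices~\ref{pf:layer} and~\ref{pf:relu}.

\section{Controlled Examples}

Table~\ref{tab} compares the two L\'evy--Brownian bounds on three explicit families with $B=R=1$. The first and third were described above. For the second, fix $1\le V\le n$ and take $k=\lfloor n/V\rfloor$ disjoint blocks of $V$ distinct inputs. Let $\cG$ consist of the indicators of subsets of a single block, and let $m\ge k$. Then $\omega(\cG)\lesssim\sqrt V$, since these subsets have VC dimension $V$. Use one unit per block, with weight $k^{-1/2}$. With $c=0$ and $t_i=0$, this shows that the union of the blocks is $(k^{-1/2},k^{-1/2})$-shattered. Hence $D\ge V\sqrt k\ge\sqrt{nV/2}$, which matches Proposition~\ref{prop:layer}(ii) up to logarithms.

In all three examples $\cT_2$ shatters at least half of the sample and $W_2\ge1$. This gives the middle column.

\begin{table}[h]
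\centering\small
\caption{L\'evy--Brownian complexity. The last column has matching upper and lower bounds up to powers of $\log n$.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Family & $\sqrt{W_2}\,\rho_2$ in \eqref{eq:old} & $\Rad^*_S$ and $\sqrt{D/n}$\\
\midrule
One representation with orthonormal states & $\gtrsim1$ & $n^{-1/2}$\\
Wide layer of block indicators & $\gtrsim1$ & $(V/n)^{1/4}$\\
Frobenius-bounded ReLU networks, fixed depth, $x_i=e_i$ & $\gtrsim1$ & $n^{-1/4}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Limitations and Conclusion}

For the L\'evy--Brownian head, the cost of selecting a representation is governed by how well the family lets balls separate the sample. Width, depth and parameter count matter only through this quantity, and the same quantity governs minimax learning.

We have not optimized the power of the logarithm. It can dominate at moderate sample sizes, where Theorem~\ref{thm:mass} may be the better bound. The lower bound in \eqref{eq:main} concerns the worst resample and can fail on $S$ itself. For example, the indicators of subsets of $d$ fixed sample points have $D\ge d$ and $\Rad_S\le Bd/n$. For the additive head, the two-sided result covers the families $\cZ_1(\cG)$, and other families receive only upper bounds. As in \citet{MM2026}, a population guarantee for a family generated from the sample needs a separate argument. A characterization on each individual sample, and one for every additive family, remain open.

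\section*{AI Use Statement}
This paper, including its proofs, was produced by an AI system.

\section*{Reproducibility Statement}
No experiments are reported. Appendix~A states the published results that are used and gives the proofs.

\appendix
\section*{Appendix Map}
Appendix~\ref{pf:tools} collects the tools. The proofs then follow the order of the main text. Theorem~\ref{thm:main} depends only on Appendices~\ref{pf:tools} and~\ref{pf:local}--\ref{pf:main}.

\section{Proofs and Proof Tools}

\subsection{Standard inequalities and a product rule}\label{pf:tools}

Let $\cA\subseteq\R^I$ be nonempty and bounded, with $\varnothing\ne I\subseteq[n]$. A set $J\subseteq I$ is \emph{$\gamma$-shattered} by $\cA$ if there are levels $s_i$ such that, for every $T\subseteq J$, some $f\in\cA$ has $f_i\le s_i-\gamma$ on $T$ and $f_i\ge s_i+\gamma$ on $J\setminus T$. Let $\fat_\gamma(\cA)$ be the largest size of such a set, and put
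\[
 \sh(\cA)=\sup_{f\in\cA}\norm f_\infty+\sup_{\gamma>0}\gamma\sqrt{\fat_\gamma(\cA)}.
\]
Singletons in \eqref{eq:omega} give $\sup_f\norm f_\infty\le\omega(\cA)$. A $\gamma$-shattered set $J$ gives $\E\sup_f\sum_{i\in J}\eps_if_i\ge\gamma|J|$. Therefore
\begin{equation}
 \sh(\cA)\le2\omega(\cA).
 \label{eq:s-omega}
\end{equation}
The functional $\omega$ is homogeneous, is subadditive under sums and unions, and does not increase when coordinates are deleted. We use the following published facts.

\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item \emph{Contraction} \citep[Theorem~4.12]{LT1991}. If $\varphi$ is $\kappa$-Lipschitz on an interval containing $0$ and all entries of $\cA$, then $\omega(\varphi\circ\cA)\le|\varphi(0)|+2\kappa\,\omega(\cA)$.
\item \emph{Moments} \citep{LT1991,BLM2013,Haagerup1981}. The variable $Z=\sup_{f\in\cA}|\sum_i\eps_if_i|$ satisfies $\E Z^2\lesssim(\E Z)^2$. If $\cA$ is finite, then $\E Z\le\max_f\norm f\sqrt{2\log(2|\cA|)}$. Also, $\E|\eps(T)|\ge\sqrt{|T|/2}$.
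\item \emph{Sup-norm covers} (\citealp{Alon1997}; \citealp[Theorem~12.8]{AB1999}). If $\cA\subseteq[-b,b]^I$ and $0<\eta\le b$, then $\cA$ contains an $\ell_\infty$ $\eta$-net of log-cardinality at most $C(1+\fat_{\eta/8}(\cA))\log^2(2nb/\eta)$.
\item \emph{Convex concentration} \citep[Theorem~6.10]{BLM2013}. If $F\colon\R^n\to\R$ is convex and $\kappa$-Lipschitz, then $\mathbb P\{F(\eps)>\E F(\eps)+t\}\le e^{-t^2/(8\kappa^2)}$ for $t>0$.
\item \emph{VC classes} (\citealp{Haussler1995}, combined with Dudley's integral). If $\cT\subseteq2^{[n]}$ has VC dimension at most $V$, with $V\ge1$, then $\E\max_{T\in\cT,\,|T|\le k}|\eps(T)|\lesssim\sqrt{Vk\log(en/k)}$ for $1\le k\le n$.
\end{enumerate}

\begin{lemma}[Product rule]\label{lem:product}
Let $\cA,\cG\subseteq\R^I$ be nonempty, with $\norm f\le\alpha$ for $f\in\cA$ and $\norm g\le\beta$ for $g\in\cG$. Then
\[
 \E\sup_{f\in\cA,\,g\in\cG}\Bigl|\sum_{i\in I}\eps_if_ig_i\Bigr|
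 \lesssim\Lambda^2\bigl(\alpha\,\sh(\cG)+\beta\,\sh(\cA)\bigr).
\]
In particular, $\omega(\cG)\lesssim\Lambda^2\sh(\cG)$.
\end{lemma}

\begin{proof}
Put $\kappa=\alpha\sh(\cG)+\beta\sh(\cA)$ and $j_*=\lceil\log_2n\rceil$. We may assume that neither class is $\{0\}$. For $0\le j\le j_*$, apply (T3) with $b=\sh(\cA)$ and $\eta=2^{-j}b$. Since $\fat_{\eta/8}(\cA)\le64\cdot4^j$, the net has log-cardinality at most $C\Lambda^24^j$. Do the same for $\cG$. Let $f^j$ and $g^j$ be net points approximating $f$ and $g$. With entrywise products,
\[
 \norm{fg-f^jg^j}\le\norm{f-f^j}_\infty\norm g+\norm{f^j}\,\norm{g-g^j}_\infty\le2^{-j}\kappa .
\]
Write
\[
 fg=f^0g^0+\sum_{j=1}^{j_*}(f^jg^j-f^{j-1}g^{j-1})+(fg-f^{j_*}g^{j_*}).
\]
The term with index $j$, including $j=0$, has norm at most $3\cdot2^{-j}\kappa$ and takes at most $\exp(C\Lambda^24^j)$ values. By (T2) it contributes at most $C\Lambda\kappa$. The remainder contributes at most $\sqrt n\,2^{-j_*}\kappa\le\kappa$. Summing proves the first claim.

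For the second, restrict to $J\subseteq I$ and take $\cA=\{\1\}$, $\alpha=\sqrt{|J|}$ and $\beta=\sqrt{|J|}\,\sh(\cG)$.
\end{proof}

The capacity enters the upper bound through the clipped distance classes
\[
 \cD_r=\bigl\{(\min\{\norm{z_i-c},r\})_{i\in[n]}:z\in\cZ,\ c\in\R^m\bigr\},\qquad0<r\le2R.
\]
Suppose that $\cD_r$ $\gamma$-shatters a nonempty set with levels $s_i$. Then $\gamma\le s_i\le r-\gamma$, and the set is $(r,2\gamma)$-shattered with radii $t_i=s_i-\gamma$. Since $r\le D$, we obtain
\begin{equation}
 \fat_\gamma(\cD_r)\le\frac{rD}{4\gamma^2},\qquad
 \sh(\cD_r)\le\tfrac32\sqrt{rD},\qquad
 \omega(\cD_r)\lesssim\Lambda^2\sqrt{rD}.
 \label{eq:dist}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:mass}}\label{pf:mass}

\begin{proof}
For $u,v\ge0$ in $\R^m$, we have $K_1(u,v)=\sum_j\min\{u^{(j)},v^{(j)}\}$. For arbitrary $u,v$, the identity $\E|\inner Gu|=\sqrt{2/\pi}\,\norm u$ and the symmetry of $G$ give
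$K_2(u,v)=\sqrt{2\pi}\,\E\min\{\inner Gu_+,\inner Gv_+\}$.
Writing each minimum as an integral over thresholds yields
\begin{equation}
 K_q(z_i,z_{i'})=\sum_{\varnothing\ne T\in\cT_q}\mu_z(T)\1_T(i)\1_T(i').
 \label{eq:cake}
\end{equation}
For $q=1$, the weight $\mu_z(T)$ is the sum over $j$ of the length of the set of $t>0$ with $\{i:z_i^{(j)}\ge t\}=T$. For $q=2$, it is $\sqrt{2\pi}$ times the expected length of the set of $t>0$ with $T_{G,t}:=\{i:\inner G{z_i}\ge t\}=T$. In both cases,
\[
 \sum_{T\ne\varnothing}\mu_z(T)\le A_q,\qquad
 \sum_{T\ne\varnothing}\mu_z(T)|T|=\sum_i\norm{z_i}_q\le nM_q.
\]
Put $a_T=\min\{A_q,nM_q/|T|\}$. The two inequalities give $\sum_T\mu_z(T)/a_T\le2$. Hence, for every $z$ and $\eps$,
\[
 \Norm{\sum_i\eps_i\Phi_q(z_i)}^2=\sum_T\mu_z(T)\eps(T)^2\le2\max_{\varnothing\ne T\in\cT_q}a_T\,\eps(T)^2 .
\]
With \eqref{eq:dual}, this proves the first inequality in \eqref{eq:mass}. The first branch of the second inequality follows from $a_T\le A_q$. The other follows from $a_T\le nM_q/|T|$ and (T2), applied to the unit vectors $\1_T/\sqrt{|T|}$.

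For \eqref{eq:vc}, let $Y=\max_{\varnothing\ne T\in\cT_2}\eps(T)^2/\sqrt{n|T|}$. Split the traces according to $2^{-j-1}n<|T|\le2^{-j}n$. Facts (T5) and (T2) give $\E Y\lesssim V\sum_{j\ge0}(j+1)2^{-j/2}\lesssim V$. By \eqref{eq:cake}, Jensen's inequality and the Gaussian tail bound, every $z$ satisfies
\[
 \Norm{\sum_i\eps_i\Phi_2(z_i)}^2
 \le\sqrt{2\pi}\,Y\int_0^\infty\sqrt{n\,\E_G|T_{G,t}|}\dd t
 \le\sqrt{2\pi}\,Yn\int_0^\infty e^{-t^2/(4R^2)}\dd t\lesssim YnR.
\]
Taking expectations proves \eqref{eq:vc}.

For the converse, take one representation $z^T(x_i)=\min\{A,nM/|T|\}\1_T(i)$ for each nonempty $T\in\cT$. Both trace systems equal $\cT$, and the mass is at most $M$. Both envelopes are at most $A$, since $\sqrt{2\pi}\,\E G_+=1$ in dimension one. Formula \eqref{eq:dual} evaluates to $B\Psi(\cT;A,M)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}\label{pf:local}

\begin{proof}
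\emph{Reduction to two scalar classes.}
Let $\cU$ be the set of configurations $u=((z_i-c)/\sigma)_{i\in I}$ arising from admissible pairs $(z,c)$. We may assume that it is nonempty. By translation invariance, the squared norm to be bounded is
\[
 H(u,\eps)=\Norm{\sum_{i\in I}\eps_i\bigl(\phi_1(u_i)-\phi_1(0)\bigr)}^2.
\]
Define
\[
 \cL=\{(\inner a{u_i})_{i\in I}:u\in\cU,\ \norm a\le1\},\qquad
 \cN=\{(\norm{u_i})_{i\in I}:u\in\cU\}.
\]
Put $b=\sup_{u,i}\norm{u_i}$ and $w=\max\{\omega(\cL),\omega(\cN)\}$. The class $\sigma\cN$ lies in the restriction of $\cD_{2\varrho}$ to $I$. For $\norm a\le1$,
\[
 \inner a{z_i-c}=\frac{\norm{z_i-c+\varrho a}^2-\norm{z_i-c-\varrho a}^2}{4\varrho}.
\]
Both distances on the right are at most $2\varrho$, and $t\mapsto t^2$ is $4\varrho$-Lipschitz on $[0,2\varrho]$. Thus (T1) and \eqref{eq:dist} give
\begin{equation}
 b\le\varrho/\sigma,\qquad b\le w\lesssim\Lambda^2\sqrt{\varrho D}/\sigma .
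 \label{eq:w}
\end{equation}
It therefore suffices to prove
\begin{equation}
 \E\sup_{u\in\cU}H(u,\eps)\lesssim\Lambda^5(1+b)^4w^2|I|.
 \label{eq:local-goal}
\end{equation}

\medskip\noindent\emph{Spectral blocks.}
Fix $u\in\cU$. Order an orthonormal eigenbasis of $\sum_{i\in I}u_iu_i^\top$ by decreasing eigenvalue. The $j$th eigenvalue is at most $b^2|I|/j$, and it vanishes for $j>n$. Let $P_s$ be the orthogonal projection onto the eigenvectors of index less than $2^s$, and put $Q_s=P_s-P_{s-1}$. Set $s_*=\lfloor\log_2n\rfloor+1\le\Lambda$. Then $P_0=0$, $P_{s_*}u_i=u_i$, and
\begin{equation}
 \operatorname{rank}P_s\le2^s,\qquad
 \sum_{i\in I}\inner{Q_sa}{u_i}^2\le2^{1-s}b^2|I|\quad(\norm a\le1).
 \label{eq:blocks}
\end{equation}

Consider the positive semidefinite matrices $X_s=(\inner{Q_su_i}{Q_su_j})_{i,j}$ and $Y_s=X_1+\dots+X_s$, with $Y_0=0$. In the next two displays, products and exponentials of matrices are entrywise. The function $xe^x-(e^x-1)$ has nonnegative Taylor coefficients. The Schur product theorem therefore gives, in the positive semidefinite order,
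\[
 e^{Y_s}-e^{Y_{s-1}}=e^{Y_{s-1}}\circ(e^{X_s}-\1\1^\top)\preceq X_s\circ e^{Y_s}.
\]
Summing over $s$,
\begin{equation}
 e^{Y_{s_*}}-\1\1^\top\preceq\sum_{s=1}^{s_*}X_s\circ e^{Y_s}.
 \label{eq:schur}
\end{equation}
Put $\theta_i=e^{-\norm{u_i}^2/2}$ and $\theta_{i,s}=e^{-(\norm{u_i}^2-\norm{P_su_i}^2)/2}$. Direct expansion shows that
\begin{align*}
 \inner{\phi_1(u_i)-\phi_1(0)}{\phi_1(u_j)-\phi_1(0)}
 &=(1-\theta_i)(1-\theta_j)+\theta_i\theta_j\bigl(e^{\inner{u_i}{u_j}}-1\bigr),\\
 \theta_i\theta_je^{\inner{P_su_i}{P_su_j}}
 &=\theta_{i,s}\theta_{j,s}\,\E_G\cos\inner{P_sG}{u_i-u_j}.
\end{align*}
Evaluate \eqref{eq:schur} at the vector $(\eps_i\theta_i)_i$ and expand the cosine of the difference. This yields
\begin{equation}
 H(u,\eps)\le\Bigl(\sum_i\eps_i(1-\theta_i)\Bigr)^2
 +\sum_{s=1}^{s_*}\sum_{\chi\in\{\cos,\sin\}}
 \E_G\Norm{\sum_i\eps_i\,\theta_{i,s}\,\chi(\inner{P_sG}{u_i})\,Q_su_i}^2 .
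 \label{eq:split}
\end{equation}
The function $1-e^{-t^2/2}$ is $1$-Lipschitz and vanishes at zero. By (T1) and (T2), the first term has expected supremum at most $Cw^2|I|$.

\medskip\noindent\emph{Uniformity in the configuration.}
The projections depend on $u$, so we pass to classes that contain every possible choice. Let
\[
 \cG_s=\{g\in\cL:\norm g^2\le2^{1-s}b^2|I|\}.
\]
For an integer $k\ge1$, let $\cA_{s,k}$ consist of all vectors with entries
\[
 f_i=e^{-(\norm{u_i}^2-\norm{Pu_i}^2)/2}\,\chi(\inner a{u_i}).
\]
Here $u\in\cU$, $\chi\in\{\cos,\sin\}$, $\norm a\le k2^{s/2}$, and $P$ is any orthogonal projection of rank at most $2^s$. We claim that
\begin{equation}
 \omega(\cA_{s,k})\lesssim1+(k+b)2^{s/2}w .
 \label{eq:multiplier}
\end{equation}
We have $\norm{Pu_i}=\sqrt{\pi/2}\,\E_G|\inner{PG}{u_i}|$ and $\E\norm{PG}\le2^{s/2}$. Hence, for every $J\subseteq I$,
\[
 \Bigl|\sum_{i\in J}\eps_i\norm{Pu_i}\Bigr|\le\sqrt{\pi/2}\;2^{s/2}\sup_{g\in\cL}\Bigl|\sum_{i\in J}\eps_i|g_i|\Bigr|.
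\]
By (T1), the class of vectors $(\norm{Pu_i})_i$ has $\omega\lesssim2^{s/2}w$. Squaring is $2b$-Lipschitz on $[0,b]$, and $e^{-t/2}$ is $1/2$-Lipschitz on $[0,\infty)$. So the exponential factors form a class with $\omega\lesssim1+b2^{s/2}w$. The trigonometric factors form a class with $\omega\lesssim1+k2^{s/2}w$. Both factors lie in $[-1,1]$. The identity $4xy=(x+y)^2-(x-y)^2$ and (T1) now prove \eqref{eq:multiplier}.

Let $Z_{s,k}=\sup_{f\in\cA_{s,k},\,g\in\cG_s}|\sum_i\eps_if_ig_i|$. Apply Lemma~\ref{lem:product} with $\alpha=\sqrt{|I|}$ and $\beta=2^{(1-s)/2}b\sqrt{|I|}$. Using \eqref{eq:s-omega}, \eqref{eq:multiplier} and $b\le w$, we get
\begin{equation}
 \E Z_{s,k}\lesssim\Lambda^2\sqrt{|I|}\,\Bigl[w+2^{-s/2}b\bigl(1+(k+b)2^{s/2}w\bigr)\Bigr]
 \lesssim\Lambda^2\sqrt{|I|}\;k(1+b)^2w .
 \label{eq:Z}
\end{equation}

\medskip\noindent\emph{Summation.}
For each fixed $u$, we have $\E\norm{P_sG}^4\le3\cdot4^s$. The event $k-1\le2^{-s/2}\norm{P_sG}<k$ therefore has probability at most $48k^{-4}$. On this event, duality and \eqref{eq:blocks} show that the norm in the $s$th term of \eqref{eq:split} is at most $Z_{s,k}$. Thus the double sum in \eqref{eq:split} is at most
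\[
 96\sum_{s=1}^{s_*}\sum_{k\ge1}k^{-4}Z_{s,k}^2,
\]
which does not depend on $u$. By (T2) and \eqref{eq:Z}, its expectation is at most $C\Lambda^5(1+b)^4w^2|I|\sum_kk^{-2}$. This proves \eqref{eq:local-goal}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:global}}\label{pf:global}

We include the short proof of the ball-growing decomposition \citep{AP1990,LS1993}.

\begin{lemma}[Ball growing]\label{lem:grow}
Let $\tau>0$. A metric space with at most $n$ points can be partitioned into groups, each contained in a ball of radius $\tau\log_2n$. The groups can be given at most $\Lambda$ colors so that distinct groups of one color are more than $\tau$ apart.
\end{lemma}

\begin{proof}
At the start of a round, declare all uncolored points available. Pick an available point, and let $N_j$ be the set of available points within distance $j\tau$ of it. Take the least $j\ge0$ with $|N_{j+1}|\le2|N_j|$. Then $2^j\le|N_j|\le n$. Make $N_j$ a group with the color of this round, and make all of $N_{j+1}$ unavailable. Repeat until no point is available.

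The groups of one round are more than $\tau$ apart. Each round colors at least half of the uncolored points, so $\lfloor\log_2n\rfloor+1$ rounds suffice.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:global}]
Put $\Delta=\sigma\sqrt{2\Lambda}$ and $\varrho=7\Lambda\Delta$. Then $\varrho\le10\Lambda^{3/2}\sigma\le R$. The Gaussian kernel is at most $1/n$ at distances above $\Delta$. Also, $D/\sigma\ge1$.

\medskip\noindent\emph{A fixed dictionary of approximate balls.}
Take an $\ell_\infty$ net of $\cD_{4\Delta}$ of radius $\Delta/2$. Let $\cB$ consist of the sets $\{i:g_i\le5\Delta/2\}$ for $g$ in this net. By (T3) and \eqref{eq:dist}, the net can be chosen so that
\begin{equation}
 \log|\cB|\lesssim\Lambda^2D/\sigma .
 \label{eq:dictionary}
\end{equation}
For every $z\in\cZ$ and $c\in\R^m$, some $U\in\cB$ satisfies
\begin{equation}
 \{i:\norm{z_i-c}\le2\Delta\}\subseteq U\subseteq\{i:\norm{z_i-c}\le3\Delta\}.
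 \label{eq:sandwich}
\end{equation}

\medskip\noindent\emph{A partition for each representation.}
Fix $z$. All choices in this step are made once for each $z$, independently of the signs. Let $n_i=|\{j:\norm{z_i-z_j}\le\Delta\}|$. For $0\le k\le\lfloor\log_2n\rfloor$, put $E_k=\{i:n_i\ge2^k\}$. Choose a maximal set $Y_k\subseteq E_k$ whose states are pairwise more than $2\Delta$ apart. The $\Delta$-balls about these states are disjoint, so $|Y_k|\le2^{-k}n$.

For $y\in Y_k$, choose $U_{k,y}\in\cB$ satisfying \eqref{eq:sandwich} with $c=z_y$. By maximality, these sets cover $E_k$. List all the $U_{k,y}$ in order of decreasing $k$, and remove from each one all its predecessors. Call the resulting sets \emph{cells}, and call $k$ the \emph{level} of the cell. The cells partition $[n]$, because $E_0=[n]$. A point in a level-$k$ cell has $n_i<2^{k+1}$, since otherwise a set of level $k+1$ would have covered it.

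Apply Lemma~\ref{lem:grow} to the states indexed by $Y_k$, with $\tau=7\Delta$. For each group, unite the corresponding level-$k$ cells into a \emph{block}. Let $\cP_{k,a}(z)$ be the collection of nonempty blocks of level $k$ and color $a$. There are at most $\Lambda^2$ pairs $(k,a)$, and all the blocks together partition $[n]$. Each collection has three properties.
\begin{enumerate}[label=(\alph*)]
\item The states of one block lie in a ball of radius $7\Delta\log_2n+3\Delta\le\varrho$.
\item States in distinct blocks are more than $7\Delta-6\Delta=\Delta$ apart.
\item On the union of the blocks, the Gaussian Gram matrix has operator norm at most $2^{k+1}$. Indeed, its entries are nonnegative and row $i$ sums to at most $n_i+1\le2^{k+1}$.
\end{enumerate}

\medskip\noindent\emph{Counting the collections.}
Let $\mathfrak P_k$ be the set of all collections $\cP_{k,a}(z)$ as $z$ and $a$ vary. A collection is determined by the list of the dictionary sets of levels at least $k$, together with one label in $\{0,\dots,n\}$ per entry. The label records the block to which the cell belongs, with $0$ for an unused cell. The list has at most $2^{1-k}n$ entries. Hence $|\mathfrak P_k|\le(2(n+1)|\cB|)^{2^{1-k}n}$, and \eqref{eq:dictionary} gives
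\begin{equation}
 \log(e|\mathfrak P_k|)\lesssim2^{-k}n\Lambda^2D/\sigma .
 \label{eq:count}
\end{equation}

\medskip\noindent\emph{One fixed collection.}
For $\cP\in\mathfrak P_k$, let $U(\cP)$ be the union of its blocks, and define
\[
 F_{k,\cP}(\eps)=\sup\Bigl\{\Norm{\sum_{i\in U(\cP)}\eps_i\phi_\sigma(z_i)}:z\in\cZ,\ \cP_{k,a}(z)=\cP\text{ for some }a\Bigr\}.
\]
Expand the squared norm. By (b), the terms joining distinct blocks total at most $|U(\cP)|^2/n\le|U(\cP)|$. For a block $I$, property (a) supplies a center $c$ admissible in Lemma~\ref{lem:local}, and
\[
 \Norm{\sum_{i\in I}\eps_i\phi_\sigma(z_i)}^2
 \le2\Norm{\sum_{i\in I}\eps_i\bigl(\phi_\sigma(z_i)-\phi_\sigma(c)\bigr)}^2+2\eps(I)^2 .
\]
The blocks of $\cP$ are fixed sets, so that lemma applies to each of them. Since $\varrho/\sigma\le10\Lambda^{3/2}$, the power of $\Lambda$ is $9+6+3/2\le17$. We obtain
\begin{equation}
 \E F_{k,\cP}\le\kappa\sqrt{|U(\cP)|},\qquad\kappa^2:=C\Lambda^{17}D/\sigma .
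 \label{eq:mean}
\end{equation}

\medskip\noindent\emph{Selecting the collection.}
As a function on $\R^n$, $F_{k,\cP}$ is a supremum of seminorms. It is convex, and by (c) it is $2^{(k+1)/2}$-Lipschitz. Put $\xi_k=\max_{\cP\in\mathfrak P_k}(F_{k,\cP}-\E F_{k,\cP})_+$. Fact (T4), a union bound and \eqref{eq:count} give
\[
 \E\xi_k^2\lesssim2^k\log(e|\mathfrak P_k|)\lesssim n\Lambda^2D/\sigma .
\]
For every $z$ and $\eps$, the triangle inequality, \eqref{eq:mean} and Cauchy--Schwarz give
\[
 \Norm{\sum_{i=1}^n\eps_i\phi_\sigma(z_i)}
 \le\sum_{k,a}\Bigl(\kappa\sqrt{|U(\cP_{k,a}(z))|}+\xi_k\Bigr)
 \le\kappa\Lambda\sqrt n+\Lambda\sum_k\xi_k .
\]
The right side does not depend on $z$. Its second moment is at most $C(\Lambda^{19}+\Lambda^6)nD/\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
\emph{Upper bound.}
Let $\mathcal E(\sigma)$ be the expected supremum over $z$ of the integrand in \eqref{eq:mixture}. We have three estimates:
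\[
 \mathcal E(\sigma)\le2n^2\ \ (\sigma>0),\qquad
 \mathcal E(\sigma)\lesssim\Lambda^{19}\frac{nD}\sigma\ \ (\sigma\le\sigma_0),\qquad
 \mathcal E(\sigma)\lesssim\Lambda^{15}\frac{nRD}{\sigma^2}\ \ (\sigma\ge\sigma_0).
\]
The first is the triangle inequality. The second follows from Lemma~\ref{lem:global} and $\E\eps([n])^2=n\le nD/\sigma$. The third is Lemma~\ref{lem:local} with $I=[n]$, $c=0$ and $\varrho=R$.

Put $\sigma_1=\min\{R/n,\sigma_0\}$. Use the three estimates on $(0,\sigma_1]$, $(\sigma_1,\sigma_0]$ and $(\sigma_0,\infty)$, respectively. Since $\sigma_0/\sigma_1\le n$ and $R\le D$,
\[
 \E\sup_z\Norm{\sum_i\eps_i\Phi_2(z_i)}^2
 \lesssim nR+\Lambda^{19}nD\log n+\Lambda^{33/2}nD\lesssim\Lambda^{20}nD .
\]
Jensen's inequality and \eqref{eq:dual} prove the upper bound for $\Rad_S$.

A shattered set cannot contain two indices $i,j$ carrying the same input. Otherwise the choices $T=\{i\}$ and $T=\{j\}$ would give both $t_j+\delta\le t_i$ and $t_i+\delta\le t_j$. Resampling also does not increase $R$. Hence $D_{S'}\le D_S$ for every resample $S'$, and the upper bound holds for $\Rad_S^*$.

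\medskip\noindent\emph{A radial head.}
For $r>0$, let
\[
 \psi(t)=\frac{\sqrt{t^2+r^2}-t}{2\sqrt r},\qquad t\ge0.
\]
This function decreases and takes values in $(0,\sqrt r/2]$. On $[0,r]$,
\[
 -\psi'(t)\ge\frac{1-2^{-1/2}}{2\sqrt r}\ge\frac1{7\sqrt r}.
\]
In the L\'evy--Brownian RKHS on $\R^{m+1}$, the vector $r^{-1/2}(\Phi_2(c,0)-\Phi_2(c,r))$ has norm one. Its inner product with $\Phi_2(u,0)$ is
\[
 h_c(u)=\psi(\norm{u-c})-\psi(\norm c).
\]
Restriction to $\R^m\times\{0\}$ does not increase the RKHS norm. Thus $Bh_c\circ z\in\cF^{(2)}_{\cZ,B}$ for all $c\in\R^m$ and $z\in\cZ$.

\medskip\noindent\emph{Lower bound.}
Let $I$ be $(r,\delta)$-shattered, with $r\le2R$ and $d=|I|\ge1$. Form a resample $S'$ from the inputs indexed by $I$, using each at least $\lfloor n/d\rfloor\ge n/(2d)$ times. Let $\zeta_i$ be the sum of the signs attached to the copies of $x_i$. By (T2), $\E|\zeta_i|\ge\frac12\sqrt{n/d}$.

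Put $s_i=(\psi(t_i)+\psi(t_i+\delta))/2$ and $\gamma=\delta/(14\sqrt r)$. Given the signs, choose $(z,c)$ as in \eqref{eq:shatter} for $T=\{i:\zeta_i>0\}$. Then $\psi(\norm{z_i-c})$ is at least $s_i+\gamma$ on $T$ and at most $s_i-\gamma$ on $I\setminus T$. Consequently,
\[
 \sum_{i\in I}\zeta_ih_c(z_i)\ge\gamma\sum_{i\in I}|\zeta_i|+\sum_{i\in I}\zeta_is_i-\frac{\sqrt r}2\Bigl|\sum_{i\in I}\zeta_i\Bigr| .
\]
The middle sum has mean zero. Taking expectations and using $r\le2R$ gives
\[
 \Rad^*_S(\cF^{(2)}_{\cZ,B})\ge\frac B{28}\sqrt{\frac{\delta^2d}{rn}}-B\sqrt{\frac R{2n}} .
\]
Next take the resample consisting of $n$ copies of an input with $\sup_z\norm{z_i}=R$. By \eqref{eq:dual} and (T2), it shows that $\Rad^*_S(\cF^{(2)}_{\cZ,B})\ge B\sqrt{R/(2n)}$. Add the two inequalities and take the supremum over $r$, $\delta$ and $I$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}\label{pf:minimax}

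\begin{proof}
Write $\cF=\cF^{(2)}_{\cZ,B}$. By symmetrization and contraction, an approximate empirical risk minimizer has expected excess risk at most $C\sup_S\Rad_S(\cF)$ plus its optimization error. That error can be made arbitrarily small. Theorem~\ref{thm:main} gives the upper bound.

For the lower bound, Theorem~\ref{thm:main} supplies a sample $S'$ with $\sqrt n\,\Rad_{S'}(\cF)\gtrsim B\sqrt{D_n}$. Let $\cA\subseteq\R^n$ be the restriction of $\cF$ to $S'$. By Lemma~\ref{lem:product},
\[
 \sh(\cA)\gtrsim\Lambda^{-2}\omega(\cA)\gtrsim\Lambda^{-2}B\sqrt{D_n}.
\]
The class $\cA$ is symmetric, so it $\gamma$-shatters a singleton for every $\gamma<\sup_f\norm f_\infty$. Hence $\sh(\cA)\le2\sup_\gamma\gamma\sqrt{\fat_\gamma(\cA)}$. It follows that $\cF$ $\gamma$-shatters some distinct inputs $x_1,\dots,x_d$, with levels $s_i$, where
\[
 1\le d\le n,\qquad\gamma\le B\sqrt{R_\infty},\qquad\gamma\sqrt d\gtrsim\Lambda^{-2}B\sqrt{D_n}.
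\]

We finish with Assouad's argument. Put $\alpha=\frac13\sqrt{d/n}$. For $\tau\in\{\pm1\}^d$, let $\mathbb P_\tau$ draw $i$ uniformly from $[d]$ and return the input $x_i$ with label $(s_i,\gamma,y)$, where $\E[y\mid i]=\alpha\tau_i$. By shattering, the least risk in $\cF$ is $\gamma-\alpha\gamma$. The excess risk of any predictor $f$ is therefore
\[
 \frac\alpha d\sum_{i=1}^d\bigl(\gamma-\tau_i[f(x_i)-s_i]_\gamma\bigr).
\]
If $\tau$ and $\tau'$ differ in one coordinate, then
\[
 \mathrm{KL}(\mathbb P_\tau^n\,\|\,\mathbb P_{\tau'}^n)=\frac nd\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{3\alpha^2n}d=\frac13 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. Average over uniform $\tau$, pairing vectors that differ only at $i$. For any estimator $\hat f$, this gives $\E\,\tau_i[\hat f(x_i)-s_i]_\gamma\le\gamma/2$. Thus $\mathfrak M_n\ge\alpha\gamma/2=\gamma\sqrt{d/n}/6$.
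\end{proof}

\subsection{Proof of Proposition~\ref{prop:layer}}\label{pf:layer}

\begin{proof}
\emph{Additive head.}
The two kernels agree in dimension one and are positively homogeneous. For $z=(a_jg_j)_j$, it follows that
\[
 \Norm{\sum_i\eps_i\Phi_1(z_i)}^2=\sum_ja_j\Norm{\sum_i\eps_i\Phi_2(g_j(x_i))}^2 .
\]
The supremum over $\cZ_1(\cG)$ equals the supremum over one unit with weight one. This proves (i).

\medskip\noindent\emph{L\'evy--Brownian head: comparable radii.}
Put $w=\omega(\cG)$. For the family $\cZ_2(\cG)$ we have $R=\sup_g\norm g_\infty\le w$. Let a nonempty set $I$ be $(r,\delta)$-shattered, with $r\le2R$. Split it into the sets
\[
 I_j=\{i\in I:2^{-j-1}r<t_i+\delta\le2^{-j}r\},\qquad j\ge0.
\]
Some $j$ has $|I_j|\ge2^{-j-1}|I|$, and that set is $(2^{-j}r,\delta)$-shattered. Passing to it decreases $\delta^2|I|/r$ by at most a factor two. We may therefore assume that $t_i+\delta>r/2$ for all $i\in I$. Write $d=|I|$, and restrict all vectors to $I$.

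\medskip\noindent\emph{A self-normalized bound for one unit.}
Let $\cG'=\{\alpha g+\beta R\1:g\in\cG,\ |\alpha|\le1,\ |\beta|\le1\}$, so that $\omega(\cG')\le2w$. Define
\[
 \Xi=\sup_{0\ne g\in\cG'}\frac{|\sum_{i\in I}\eps_ig_i^2|}{\norm g}.
\]
Vectors with $\norm g\le w$ contribute at most $w$. All other vectors satisfy $w<\norm g\le2w\sqrt n$ and fall into at most $2\Lambda$ dyadic shells. Apply Lemma~\ref{lem:product} with both classes equal to one shell. By \eqref{eq:s-omega} and (T2), the supremum of the ratio over that shell has second moment at most $C\Lambda^4w^2$. Hence
\[
 \Gamma:=(\E\Xi^2)^{1/2}\lesssim\Lambda^{5/2}w.
\]

\medskip\noindent\emph{From one unit to distances.}
Given the signs, choose $(z,c)$ as in \eqref{eq:shatter} for $T=\{i\in I:\eps_i=-1\}$. If $T\ne\varnothing$, then $\norm c\le R+r\le3R$. If $T=\varnothing$, any center of norm $3R$ works, and we choose such a center.

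Write $z=(a_jg_j)_j$ and put $p_j=(a_j^2+c_j^2/R^2)^{1/2}$. Then $\sum_jp_j^2\le10$, and $a_jg_j-c_j\1=p_jg_j'$ for some $g_j'\in\cG'$. With $N_i=\norm{z_i-c}$, Cauchy--Schwarz gives
\begin{equation}
 \sum_{i\in I}\eps_iN_i^2\le\Xi\sum_jp_j^2\norm{g_j'}\le\sqrt{10}\;\Xi\Bigl(\sum_{i\in I}N_i^2\Bigr)^{1/2}.
 \label{eq:selfnorm}
\end{equation}
Let $\widetilde N_i=\min\{N_i,r\}$ and $\Omega=\sum_{i\in I}(N_i^2-\widetilde N_i^2)$. Only indices with $\eps_i=+1$ contribute to $\Omega$. Therefore \eqref{eq:selfnorm} implies
\[
 \sum_{i\in I}\eps_i\widetilde N_i^2\le\sqrt{10}\;\Xi\bigl(r\sqrt d+\sqrt\Omega\bigr)-\Omega\le\sqrt{10}\;\Xi\,r\sqrt d+\tfrac52\Xi^2 .
\]
By \eqref{eq:shatter}, the left side is at least $\sum_{\eps_i=1}(t_i+\delta)^2-\sum_{\eps_i=-1}t_i^2$. This expression has mean $\frac\delta2\sum_{i\in I}(2t_i+\delta)\ge\delta rd/4$.

Take expectations and divide by $r\sqrt d$. Since $\delta\le r$, the number $x=\delta\sqrt d$ satisfies
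\[
 \frac x4\le\sqrt{10}\,\Gamma+\frac{5\Gamma^2}{2x}.
\]
Thus $x\lesssim\Gamma$, and $\delta^2d/r\le x\sqrt d\lesssim\Gamma\sqrt n$. This is the capacity bound in (ii). Theorem~\ref{thm:main} then gives the complexity bound, since $10+5/4\le12$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:relu}}\label{pf:relu}

\begin{proof}
Let $\cG_0$ consist of the functions $x\mapsto\inner v{z'(x)}$, where $\norm v\le\beta_L$ and $z'$ is an admissible network formed by the first $L-1$ layers. For $L=1$, take $z'(x)=x$. Theorem~1 of \citet{GRS2018} states that, on any $k$ inputs of norm at most $R_0$,
\[
 \E\sup_{g\in\cG_0}\sum_{i=1}^k\eps_ig(x_i)\le\bigl(\sqrt{2L\log2}+1\bigr)R_{\mathrm F}\sqrt k .
\]
The class $\cG_0$ is symmetric. By (T1), the class $\cG=\relu\circ\,\cG_0$ therefore has $\omega(\cG)\lesssim\sqrt L\,R_{\mathrm F}$. Let $a_j$ be the norm of the $j$th row of $W^{(L)}$ divided by $\beta_L$. Positive homogeneity of ReLU shows that $\cZ\subseteq\cZ_2(\cG)$. Proposition~\ref{prop:layer}(ii) gives the upper bound.

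For the lower bound, fix $T\subseteq[n]$. Give $W^{(1)}$ the first row $\beta_1n^{-1/2}\1_T$, padded with zeros, and set its other rows to zero. For $l\ge2$, take $W^{(l)}=\beta_le_1e_1^\top$. This network is admissible, and its states are $z_i=R_{\mathrm F}n^{-1/2}\1_T(i)e_1$. By \eqref{eq:dual},
\[
 \Rad_S(\cF^{(2)}_{\cZ,B})\ge\frac Bn\sqrt{R_{\mathrm F}}\;n^{-1/4}\,\E\max_{T\subseteq[n]}|\eps(T)|\ge\frac12B\sqrt{R_{\mathrm F}}\;n^{-1/4},
\]
because at least $n/2$ of the signs agree.
\end{proof}

\end{document}
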